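# What Diagonal Dominance Buys: Sharp Parameter Bounds for Structured Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

RMNP replaces the dense preconditioner of Muon by a diagonal one. The evidence offered for this is a ratio $r$ that compares the diagonal of the momentum Gram matrix with its average off-diagonal entry. We ask how many parameters a given value of $r$ allows a preconditioner to save, and we answer up to logarithmic factors. For a momentum with $m$ rows, the best family of linear preconditioners with $k$ parameters per row falls short of Muon's descent, in the worst case, by the factor

$$\sqrt{1+\frac{m}{k+r\,k^{1/4}}}.$$

The lower bound is unconditional and allows arbitrary linear maps on the whole matrix, chosen after the momentum is seen. The upper bound is attained by a block-diagonal preconditioner or by a sparsified Gram matrix. Consequently, RMNP is optimal at every $r$ among preconditioners with $O(m)$ parameters. On the other hand, matching Muon takes $\tilde\Omega(m^2)$ parameters whenever $r\le m^{3/4}$. We also show that the square of this factor is the worst-case slowdown in noiseless non-convex optimization.

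## 1 Introduction

Matrix-based optimizers differ mainly in how much structure they impose on the preconditioner. Let $V\in\mathbb R^{m\times n}$, $2\le m\le n$, be a momentum matrix and let $G=VV^\top$. Muon [2] moves along $G^{-1/2}V$, so its preconditioner has $m$ parameters per row. RMNP [1] moves along $\operatorname{diag}(G)^{-1/2}V$ and has one. Both are instances of Algorithm 1.

> **Algorithm 1** (momentum with a preconditioning rule $\mathcal D$). Set $V_0=0$. For $t=1,2,\dots$:
> 1. $V_t\leftarrow\beta V_{t-1}+(1-\beta)\nabla f(W_t)$
> 2. $W_{t+1}\leftarrow W_t-\eta_t\,\mathcal D(V_t)$

Deng et al. [1] support the diagonal choice by tracking, among related statistics, the ratio

$$r_{\min}(V)=\min_i\frac{G_{ii}}{\frac1{m-1}\sum_{j\ne i}|G_{ij}|}.$$

They find that it mostly exceeds 1 during training and tends to grow with model size. This leaves open what such a measurement guarantees. Another structure of the same size might exploit dominance better than the diagonal does, or a few more parameters per row might recover all of Muon's descent. We determine the whole trade-off between size, dominance and descent (Table 1).

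| Preconditioner | Parameters per row | Iterations, in units of $L\Delta\epsilon^{-2}$ |
|---|---|---|
| Muon [14] | $m$ | $O(1)$ |
| Row-block Muon [6] | $k$ | $O(m/k)$ |
| RMNP [1] | $1$ | $O(m)$ |
| RMNP (Proposition 3.1) | $1$ | $O(1+m/r)$ |
| Sparse Gram (Theorem 3.2) | $k$ | $O\big(1+m/(rk^{1/4})\big)$ |
| **Any structure** (Theorem 4.1) | $k$ | $\tilde\Omega\big(1+m/(k+rk^{1/4})\big)$ |

*Table 1: Noiseless complexity of reaching $\|\nabla f\|_*\le\epsilon$ under spectral smoothness when $r_{\min}(V_t)\ge r$. See Section 5.*

The paper makes three contributions.

- **A lower bound for all structures.** We limit every family of linear preconditioners in terms of its number of parameters alone. No symmetry, positivity or Kronecker form is assumed.
- **A matching preconditioner.** When $r>k^{3/4}$, a sparsified Gram matrix improves on the block-diagonal guarantee and attains the lower bound up to logarithms.
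- **Tight non-convex complexity.** We convert both bounds into iteration counts for Algorithm 1. The lower bound allows any momentum parameter and any step sizes.

## 2 Related Work

**Row Normalization and Diagonal Dominance.** The ratio $r_{\min}$ comes from [1], and Nora [5] builds on the same structural prior. The closest follow-up, [3], proves that the *expected* gradient Gram matrix of several models becomes diagonally dominant at initialization. MuonEq [4] shows that normalization is the leading term of whitening when the normalized Gram matrix is near the identity. A classical analogue is van der Sluis's comparison of equilibration with other diagonal scalings [16]. We treat the realized Gram matrix at every level of dominance, and compare with all preconditioners of a given size.

**Structured Preconditioners.** Cheaper versions of Muon orthogonalize blocks [6], tiles [7] or low-rank approximations [8]. Our block bound, Proposition 3.1(b), is the norm comparison of [6]. Preconditioning by a sparsifier is an idea from Laplacian solvers [17], and we use the sparsifier of Batson, Spielman and Srivastava [9]. The new part of our upper bound is the analysis of its inverse square root as an orthogonalizer.

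**Convergence Analysis and Lower Bounds.** Muon is steepest descent in the spectral norm [19]. Upper bounds in that geometry appear in [14], and a lower bound for Muon itself in [15]. Counting parameters to rule out structured approximations goes back to Valiant [18]. Here the preconditioner need not approximate any fixed target, so the main work is to show that a single linear map succeeds only with exponentially small probability. Our passage to iteration counts uses a one-dimensional resisting oracle of the kind in [13].

## 3 Method

### 3.1 Structured Preconditioners

Write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|V\|_{1,2}$ for the sum of the row norms. The **distortion** of a direction $D$ at $V$ is

$$\alpha(V,D)=\frac{\|V\|_*\,\|D\|_{\rm op}}{|\langle V,D\rangle|}\ \ge 1,$$

with value $\infty$ if the denominator vanishes. Muon's direction has distortion 1. At equal spectral step length, a direction of distortion $\alpha$ obtains a fraction $1/\alpha$ of Muon's first-order decrease.

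A *preconditioner* is any linear map $P:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$. A family $\mathcal P$ of preconditioners has **$k$ parameters per row** if it is a union of at most $m^{km}$ pieces, each the image of $\mathbb R^{km}$ under a polynomial map of degree at most $m^3$.

This covers diagonal, block-diagonal, low-rank, Kronecker and butterfly structures, as well as sparse matrices with freely chosen support. Constant pieces are allowed. So it also covers anything stored in $km\log_2m$ bits, however those bits are decoded.

For $r\ge1$, let $\mathcal V_r$ be the set of matrices with nonzero rows and $r_{\min}\ge r$. We study

$$\alpha^\star(k,r)=\inf_{\mathcal P}\ \sup_{V\in\mathcal V_r}\ \inf_{P\in\mathcal P}\ \alpha(V,PV),$$

where $\mathcal P$ ranges over families with $k$ parameters per row. The preconditioner may depend on $V$ in any way.

### 3.2 Analysis of Three Preconditioners

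Put $\kappa=1+(m-1)/r$. A matrix with nonzero rows lies in $\mathcal V_r$ exactly when $\sum_j|G_{ij}|\le\kappa G_{ii}$ for all $i$.

**Proposition 3.1 (Diagonal and block-diagonal).** *Let $V\in\mathcal V_r$.*

*(a) Row normalization has distortion at most $\sqrt\kappa$.*

*(b) Orthogonalizing consecutive groups of $k$ rows separately has distortion at most $\sqrt{\lceil m/k\rceil}$.*

The first bound uses only dominance and the second only the parameter budget. Sparsification uses both.

**Theorem 3.2 (Sparse Gram preconditioner).** *For every $V\in\mathcal V_r$ and every integer $d\ge4$, there is a matrix $H\succ0$ with at most $dm$ nonzero entries above the diagonal such that*

$$\alpha(V,H^{-1/2}V)\le1+5\sqrt\kappa\;d^{-1/8}.$$

Both statements are proved in Appendix A.4.

## 4 Main Results on Preconditioner Size

**Theorem 4.1 (Size, dominance and distortion).** *There are universal constants $c,C>0$ such that, for all $2\le m\le n$, all $r\ge1$ and all integers $1\le k\le m$,*

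$$\frac{c\,\Phi}{\log^{5/2}m}\ \le\ \alpha^\star(k,r)\ \le\ C\,\Phi,\qquad\text{where }\ \Phi=\sqrt{1+\frac{m}{k+r\,k^{1/4}}}.$$

**Remark 4.2 (Consequences of Theorem 4.1).** The following hold up to powers of $\log m$.

1. *RMNP is optimal for its size.* No family with $O(m)$ parameters improves on its distortion $\sqrt{1+m/r}$.
2. *Improving on RMNP is expensive.* Dividing that distortion by $x\le\sqrt{m/r}$ takes $\min\{x^8,\,rx^2\}$ parameters per row.
3. *The threshold for matching Muon is $r=m^{3/4}$.* Bounded distortion takes $\lceil\min\{m,(m/r)^4\}\rceil$ parameters per row. Below the threshold, dominance gives no saving over a dense preconditioner.

The lower bound also applies to the average and maximum ratios of [1], since both are at least $r_{\min}$.

The proof is in Appendix A. Its hard matrix has two parts. A random block-diagonal part carries the nuclear norm, and contains components of every dyadic rank from about $k\log m$ up to the block size. We show that a bounded linear image of this part correlates almost equally with consecutive components. Its correlation with the lowest-rank component is small, so all its correlations are small. A fixed second part has little nuclear norm but enlarges the diagonal of $G$. Balancing the two parts gives the exponent $1/8$ of Theorem 3.2.

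## 5 Non-Convex Convergence

### 5.1 Notation

A *rule* is a deterministic map $\mathcal D$ with $\mathcal D(cV)=\mathcal D(V)$ for $c>0$. It is *drawn from* $\mathcal P$ if each $\mathcal D(V)$ is a scalar multiple of $PV$ for some $P\in\mathcal P$. A point $W$ is $\epsilon$-stationary if $\|\nabla f(W)\|_*\le\epsilon$.

### 5.2 Assumptions

**Assumption 5.1 (Spectral smoothness).** $\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|_{\rm op}$ for all $W,W'$.

**Assumption 5.2 (Initial gap).** $f(W_1)-\inf f\le\Delta$.

**Assumption 5.3 (Dominance along the run).** $V_t\in\mathcal V_r$ at every step under consideration.

### 5.3 Main Results

**Theorem 5.4 (Upper bound).** *Suppose $\alpha(V,\mathcal D(V))\le\alpha$ on $\mathcal V_r$, and scale $\mathcal D$ so that $\|\mathcal D(V)\|_{\rm op}=1$ and $\langle V,\mathcal D(V)\rangle>0$. Under Assumptions 5.1–5.3, Algorithm 1 with $\beta=0$ and $\eta_t=\epsilon/(\alpha L)$ reaches an $\epsilon$-stationary point after at most $2\alpha^2L\Delta\epsilon^{-2}$ steps.*

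**Theorem 5.5 (Lower bound).** *Suppose $\alpha(V,\mathcal D(V))\ge\alpha$ for some $V\in\mathcal V_r$. Let $\beta\in[0,1)$, and let each $\eta_t$ be any deterministic function of the gradients seen so far. If $L\Delta\ge64\epsilon^2$ and $T\le\alpha^2L\Delta/(16\epsilon^2)$, then there is an $f$ for which Assumptions 5.1–5.3 hold up to step $T$ and none of $W_1,\dots,W_T$ is $\epsilon$-stationary.*

**Remark 5.6 (Complexity for Theorems 5.4 and 5.5).** By Theorem 4.1, the minimax complexity over rules drawn from families with $k$ parameters per row is

$$\tilde\Theta\left(\Big(1+\frac m{k+rk^{1/4}}\Big)\frac{L\Delta}{\epsilon^2}\right).$$

Both theorems are proved in Appendix A.4.

### 5.4 Comparison with Related Work

Assumption 5.1 implies Frobenius smoothness with the same constant, and $\|\cdot\|_*\le\|\cdot\|_{1,2}$. Without noise, Theorem 5.7 of [1] therefore gives $O(mL\Delta\epsilon^{-2})$ for RMNP. That bound does not use dominance, and its optimality claim rests on a lower bound for the exponent of $\epsilon$. Remark 5.6 replaces $m$ by $1+m/r$ and shows that this factor is optimal, up to logarithms, among rules of the same size. Likewise, the factor $m/k$ from [6] is optimal for $r\le k^{3/4}$, and Theorem 3.2 improves on it for larger $r$.

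## 6 Conclusion

The dominance ratio has a definite worst-case value: it turns $k$ parameters per row into an effective $k+rk^{1/4}$. This makes row normalization the right choice at its own size. It also shows that a growing ratio does not by itself make any small preconditioner equivalent to orthogonalization.

These results count parameters, not running time, and we do not claim that the sparse preconditioner is fast to construct. They are asymptotic and worst-case over $\mathcal V_r$, so real momenta may have useful structure that the ratio does not record. The iteration bounds concern exact gradients and rules with no state besides the momentum.

## Appendix A: Proof of Theorems

### A.1 Notation

Constants $c,C$ are universal and may change from line to line. Since $\alpha^\star\ge1$, we may assume in the lower bound that $m$ exceeds a universal constant.

**Parameters.** For a large universal integer $C_1$, put

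$$g=C_1km,\qquad b=\lceil3C_1k\ln m\rceil,\qquad s=mb,$$

so that $m^{3g}\le e^s$. Let $J$ be the largest integer with

$$2^J\le\frac{m}{400\,(b+rb^{1/4})}.\tag{1}$$

If $J<1$, then $\Phi^2\le C\log m$ and the lower bound is trivial. So assume $J\ge1$, and put

$$q=2^Jb\le m/400,\qquad \ell=\lfloor m/q\rfloor,\qquad R=m\sqrt{b/q}=\sqrt{sm/q}.$$

**The random part.** Let $\mathcal X\subset\mathbb R^{m\times m}$ be the space of block-diagonal matrices with $\ell$ blocks of size $q\times(q/2)$, padded with zeros. For $U_a\in\mathbb R^{q\times p}$ and $Y_a\in\mathbb R^{(q/2)\times p}$, define

$$S(U,Y)=(qp)^{-1/2}\bigoplus_{a=1}^{\ell}U_aY_a^\top\in\mathcal X.$$

Let $\mu_p$ be its law when $U$ and $Y$ have independent standard Gaussian entries. Each of $U,Y$ has at most $mp$ entries. If $S,S'\sim\mu_p$ are independent, then $(S\pm S')/\sqrt2\sim\mu_{2p}$. Set

$$X=S_0+\dots+S_J,\qquad S_j\sim\mu_{2^jb}\ \text{ independent}.$$

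**The fixed part.** Put $h=\lceil qb^{-3/4}\rceil\in[2,m]$ and $w=hb/q$. Split the rows into $\lceil m/h\rceil$ groups of at most $h$ rows. The matrix $B\in\mathbb R^{m\times m}$ has one nonzero column for each group, equal to $\sqrt w$ on that group and zero elsewhere. Place these columns among the at least $\lceil m/2\rceil$ columns unused by $\mathcal X$. Then

$$B\perp\mathcal X,\qquad\|B\|_*\le\lceil m/h\rceil\sqrt{wh}\le2R.$$

The hard matrix is $V=X+B$, padded with $n-m$ zero columns.

### A.2 Cited Results

**(F1) Sparsification [9].** Let $\Lambda=\sum_iv_iv_i^\top$ with $v_i\in\mathbb R^m$, and let $d\ge2$ be an integer. Some nonnegative combination $\tilde\Lambda$ of at most $dm$ of the terms satisfies $\Lambda\preceq\tilde\Lambda\preceq\big(\frac{\sqrt d+1}{\sqrt d-1}\big)^2\Lambda$.

**(F2) Gaussian correlation [10].** The standard Gaussian measure $\gamma$ satisfies $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed, convex, origin-symmetric sets $K,K'$.

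**(F3) Sign patterns (Warren, Pollack–Roy; see [11]).** Any $N$ real polynomials of degree at most $\delta$ in $v\ge2$ variables realize at most $(50\delta N)^v$ sign patterns in $\{-,0,+\}^N$.

**(F4) Gaussian tails [12, 20].** Let $x>0$.

- The singular values of a standard Gaussian $a\times a'$ matrix, $a\ge a'$, lie within $\sqrt{a'}+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$.
- For fixed $\Sigma$ and a standard Gaussian vector $\xi$, we have $\|\Sigma\xi\|_2\le\|\Sigma\|_F+x\|\Sigma\|_{\rm op}$, except with probability $e^{-x^2/2}$.
- A $\chi^2$ variable with $v$ degrees of freedom is at most $2v+3x$, except with probability $e^{-x}$.

### A.3 Proof of Lemmas

Given all the right factors $Y$, the blocks of $X$ are independent. The rows of block $a$ are then independent centered Gaussian vectors with a common covariance, denoted $\Sigma_a$.

**Lemma A.1 (The hard matrix is dominant).** *There is an event $\mathcal G$ of probability at least $0.9$ on which $V\in\mathcal V_r$, $\|V\|_*\ge m/100$, $\|X\|_F\le m$, and $\Sigma_a\succeq I/(25q)$ for all $a$.*

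*Proof.* Fix a block and omit its index. With $p_j=2^jb$,

$$\Sigma=\sum_{j=0}^J\frac{Y_jY_j^\top}{qp_j}.$$

The block equals $\Gamma\Sigma^{1/2}$, where $\Gamma$ is a standard Gaussian $q\times(q/2)$ matrix independent of $\Sigma$. Denote the rows of $\Gamma$ by $\xi_i$. By (F4), each of the following fails with probability at most $2e^{-cb}$:

- $\|Y_j\|_{\rm op}\le3\sqrt q$;
- the singular values of $Y_J$ lie in $[\sqrt q/5,\,3\sqrt q]$;
- the singular values of $\Gamma$ lie in the same interval;
- $\|\Sigma\xi_i\|_2\le\|\Sigma\|_F+\sqrt b\,\|\Sigma\|_{\rm op}$.

Over all blocks there are $O(m\log m)$ such events. For $C_1$ large they hold together with probability at least $0.9$. Call their intersection $\mathcal G$.

On $\mathcal G$, summing geometric series gives $\|\Sigma\|_{\rm op}\le18/b$ and $\|\Sigma\|_F\le31/\sqrt b$. The term $j=J$ gives $\Sigma\succeq I/(25q)$. Each block therefore has $q/2$ singular values of size at least $1/25$, and

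$$\|V\|_*\ge\|X\|_*\ge\ell q/50\ge m/100.$$

Column $i$ of the block's Gram matrix is $\Gamma\Sigma\xi_i$. Its $\ell_1$ norm is at most $\sqrt q\cdot3\sqrt q\cdot49/\sqrt b\le150q/\sqrt b$. In particular, $\|X\|_F^2\le150qm\le m^2$.

Finally, $G=XX^\top+BB^\top$ has $G_{ii}\ge w$. By (1),

$$\frac{\sum_{j\ne i}|G_{ij}|}{G_{ii}}\le h-1+\frac{150q^2}{hb^{3/2}}\le151\,qb^{-3/4}=151\cdot2^Jb^{1/4}\le\frac{m-1}r.\qquad\blacksquare$$

**Lemma A.2 (Cross terms).** *Let $p\ge b$, $A\ge1$, $\rho>0$ and $S=S(U,Y)\sim\mu_p$. Let $D$ be a random matrix such that $U$ is independent of $(Y,D)$, or $Y$ is independent of $(U,D)$. Then*

$$\Pr\big(\|D\|_{\rm op}\le\rho,\ |\langle S,D\rangle|>9A\rho R\big)\le e^{-As}.$$

*Proof.* The two cases are symmetric, so take the first. Condition on $(Y,D)$ with $\|D\|_{\rm op}\le\rho$, and let $D_a$ be the part of $D$ in block $a$. Then

$$\langle S,D\rangle=(qp)^{-1/2}\sum_a\langle U_a,D_aY_a\rangle$$

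is a centered Gaussian with variance at most $\rho^2\|Y\|_F^2/(qp)$.

Put $x=3As\le3Amp$. By (F4), $\|Y\|_F^2\le11Amp$ except with probability $e^{-x}$. A Gaussian exceeds $\sqrt{2x}$ standard deviations in absolute value with probability at most $2e^{-x}$. Outside these events, $|\langle S,D\rangle|\le\sqrt{66}\,A\rho R$. Their total probability is at most $3e^{-x}\le e^{-As}$. $\blacksquare$

For a linear map $M:\mathcal X\to\mathbb R^{m\times m}$, write

$$F(Z)=\langle Z,MZ\rangle,\qquad\mathcal K_\rho=\{Z\in\mathcal X:\|MZ\|_{\rm op}\le\rho\}.$$

The next lemma says that $F$ is nearly constant where $M$ is bounded, even across sets of exponentially small measure.

**Lemma A.3 (Constancy).** *Let $p\ge b$ and $A\ge1$. If $\mathcal A,\mathcal A'\subset\mathcal K_2$ both have $\mu_p$-measure at least $e^{-As}$, then $|F(Z)-F(Z')|\le CAR$ for some $Z\in\mathcal A$ and $Z'\in\mathcal A'$.*

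*Proof.* Put $\pi=e^{-As}$. For each $Y$, the set $K_Y=\{U:S(U,Y)\in\mathcal K_2\}$ is closed, convex and symmetric. Call $Y$ *heavy* if $\gamma(K_Y)\ge\pi/2$. By Fubini's theorem,

$$\Pr\big(S(U,Y)\in\mathcal A,\ Y\text{ heavy}\big)\ge\pi/2,$$

and the same holds for $\mathcal A'$.

Draw $U,Y,U',Y',U''$ independently. If $Y$ and $Y'$ are heavy, (F2) gives $\gamma(K_Y\cap K_{Y'})\ge(\pi/2)^2$. So with probability at least $\pi^4/16$, the four matrices

$$S(U,Y),\quad S(U'',Y),\quad S(U'',Y'),\quad S(U',Y')$$

all lie in $\mathcal K_2$, the first lies in $\mathcal A$, and the last lies in $\mathcal A'$.

Two consecutive matrices $Z_1,Z_2$ in this list share one factor, and their other factors are independent. Expanding gives

$$F(Z_1)-F(Z_2)=\langle Z_1-Z_2,\,M(Z_1+Z_2)\rangle-\langle Z_1,MZ_2\rangle+\langle Z_2,MZ_1\rangle.$$

Lemma A.2 applies directly to the last two terms. It applies to the first with $S=(Z_1-Z_2)/\sqrt2$, because the sum and the difference of two independent standard Gaussian arrays are independent.

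Use that lemma with $4A+5$ in place of $A$ and $\rho=4$, for all nine terms. The exceptional events have total probability at most $9e^{-5s}\pi^4<\pi^4/16$. Hence some outcome has the four memberships above and all nine terms bounded by $CAR$. $\blacksquare$

**Lemma A.4 (One affine map).** *For every affine map $D:\mathcal X\to\mathbb R^{m\times m}$,*

$$\Pr\big(\|D(X)\|_{\rm op}\le1,\ \langle X,D(X)\rangle\ge CJ^2R\big)\le e^{-2s}.$$

*Proof.* Let $M$ be the linear part of $D$. Suppose that the event with a threshold $\theta$ in place of $CJ^2R$ has probability above $e^{-2s}$. We show that $\theta=O(J^2R)$.

Since $J+1\le e^s$, there is an index $j_*$ for which the event

$$\mathcal E=\big\{\|D(X)\|_{\rm op}\le1,\ \langle S_{j_*},D(X)\rangle\ge\theta/(J+1)\big\}$$

has probability at least $e^{-3s}$. Write $\nu_j=\mu_{2^{j+1}b}$.

*Step 1: isolating one rank.* Fix $j\in\{0,\dots,J\}$. Replace $S_j$ by an independent copy $S_j'$ and call the new sum $X'$. By Jensen's inequality, the old and new tuples both satisfy $\mathcal E$ with probability at least $e^{-6s}$. The matrix $Z=(S_j-S_j')/\sqrt2$ has law $\nu_j$, and $MZ=(D(X)-D(X'))/\sqrt2$. Therefore

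$$\nu_j(\mathcal K_{\sqrt2})\ge e^{-6s}\qquad\text{for every }j.\tag{2}$$

Moreover,

$$2F(Z)=\langle S_j,D(X)\rangle+\langle S_j',D(X')\rangle-\langle S_j,D(X')\rangle-\langle S_j',D(X)\rangle.$$

The factors of $S_j$ are independent of $X'$, and those of $S_j'$ are independent of $X$. So Lemma A.2 with $A=8$ bounds the last two terms. Taking $j=j_*$ gives

$$\nu_{j_*}\Big(\mathcal K_{\sqrt2}\cap\big\{F\ge\tfrac{\theta}{J+1}-CR\big\}\Big)\ge e^{-6s}-2e^{-8s}\ge e^{-7s}.\tag{3}$$

Let $\tau_j$ be a median of $F$ under $\nu_j$ conditioned on $\mathcal K_{\sqrt2}$. By (2), both sets

$$\mathcal A_j^-=\mathcal K_{\sqrt2}\cap\{F\le\tau_j\},\qquad\mathcal A_j^+=\mathcal K_{\sqrt2}\cap\{F\ge\tau_j\}$$

have $\nu_j$-measure at least $e^{-7s}$.

*Step 2: the lowest rank.* For $Z=S(U,Y)\sim\nu_0$, Cauchy–Schwarz and (F4) give

$$\|Z\|_*\le\frac{\|U\|_F\|Y\|_F}{\sqrt{2qb}}\le\frac{28s}{\sqrt{2qb}}\le20R,$$

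except with probability $2e^{-8s}<e^{-7s}$. Some $Z\in\mathcal A_0^+$ satisfies this bound. Hence $\tau_0\le F(Z)\le20\sqrt2R$.

*Step 3: doubling the rank.* Let $j<J$. Independent matrices $Z,Z'\sim\nu_j$ both lie in $\mathcal A_j^-$ with probability at least $e^{-14s}$. The matrix $Z''=(Z+Z')/\sqrt2$ has law $\nu_{j+1}$. On that event it lies in $\mathcal K_2$ and satisfies

$$F(Z'')\le\tau_j+\tfrac12\big(\langle Z,MZ'\rangle+\langle Z',MZ\rangle\big).$$

Lemma A.2 with $A=16$ now gives

$$\nu_{j+1}\big(\mathcal K_2\cap\{F\le\tau_j+CR\}\big)\ge e^{-15s}.$$

Apply Lemma A.3 to this set and $\mathcal A_{j+1}^+$. We obtain $\tau_{j+1}\le\tau_j+CR$, with $C$ independent of $j$.

Steps 2 and 3 give $\tau_{j_*}\le C(J+1)R$. Finally, apply Lemma A.3 to $\mathcal A_{j_*}^-$ and the set in (3). This yields $\theta/(J+1)\le\tau_{j_*}+CR$, so $\theta=O(J^2R)$. $\blacksquare$

Let $\mathcal Y=\mathcal X\oplus\mathbb RB$, with the Frobenius inner product. Given a family $\mathcal P$ with $k$ parameters per row, restrict its members to $\mathcal Y$, keep only the first $m$ columns of their outputs, and include all scalar multiples. Call the result $\mathcal P'$. None of these changes increases the best distortion at $V$.

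**Lemma A.5 (Reduction to finitely many maps).** *There is a deterministic list of at most $e^s$ affine maps on $\mathcal X$ with the following property. On $\mathcal G$, outside an event of probability at most $m^{-6g}$, every $P\in\mathcal P'$ with $\|PV\|_{\rm op}\le1$ satisfies $\|PV-D(X)\|_F\le2/m$ for some listed map $D$.*

*Proof.* The maps in $\mathcal P'$ may have arbitrarily large norm, so we discretize their graphs. The orthogonal projector onto the graph of $P$ is

$$\Pi_P=\begin{pmatrix}I\\P\end{pmatrix}(I+P^\top P)^{-1}\begin{pmatrix}I&P^\top\end{pmatrix},$$

a matrix of order at most $2m^2$ with entries in $[-1,1]$.

On each piece of $\mathcal P'$, these entries are rational functions of $km+1$ variables. They have degree $m^{O(1)}$ and positive denominator $\det(I+P^\top P)$. Their roundings to multiples of $m^{-22}$ are thus determined by the signs of $m^{O(1)}$ polynomials of degree $m^{O(1)}$. By (F3), there are $m^{O(km)}$ roundings over all pieces, with a constant that does not depend on $\mathcal Y$. For $C_1$ large, we can therefore choose at most $m^g$ representatives $P_0$ such that every $P\in\mathcal P'$ has one with

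$$\|\Pi_P-\Pi_{P_0}\|_{\rm op}\le2m^{-20}.$$

Split the singular value decomposition of each representative as $P_0=P_{\rm big}+P_{\rm small}$, where $P_{\rm big}$ contains the singular values above $m^9$. Let $\mathcal U\subset\mathcal Y$ be the span of the corresponding right singular vectors.

Suppose that $\mathcal G$ holds and $\|PV\|_{\rm op}\le1$. The pair $(V,PV)$ has Euclidean norm at most $4m$, so it lies within $m^{-18}$ of a point $(V',P_0V')$ of the representative's graph. Then $\|P_0V'\|_F\le2\sqrt m$. It follows that the projection of $V$ onto $\mathcal U$ has norm at most

$$2\sqrt m\cdot m^{-9}+m^{-18}\le m^{-8}.$$

*Representatives with $\dim\mathcal U>g$.* Fix $g$ orthonormal vectors in $\mathcal U\cap\mathcal X$. Since $B\perp\mathcal X$, the coordinates of $X$ along them must all be at most $m^{-8}$ in absolute value. Condition on right factors for which every $\Sigma_a\succeq I/(25q)$. These coordinates are then jointly Gaussian with density at most $m^{g/2}$, so the probability is at most $m^{-7g}$. Discard these events for all such representatives. Their total probability is at most $m^{-6g}$.

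*Representatives with $\dim\mathcal U\le g$.* The ball of radius $2\sqrt m$ in the range of $P_{\rm big}$ has a $(1/m)$-net with at most $m^{2g}$ points. For each net point $Z_0$, list the map

$$D(X)=P_{\rm small}(X+B)+Z_0.$$

Choosing $Z_0$ nearest to $P_{\rm big}V'$ gives $\|PV-D(X)\|_F\le m^{-18}+m^{-9}+1/m\le2/m$. The list has at most $m^{3g}\le e^s$ members. $\blacksquare$

### A.4 Proof of Theorems

For $V\in\mathcal V_r$, put $N=\operatorname{diag}(G)$. Since $x^\top Gx\le\sum_ix_i^2\sum_j|G_{ij}|$, we have

$$G\preceq\kappa N.\tag{4}$$

**Proof of Proposition 3.1.** (a) For $D=N^{-1/2}V$, inequality (4) gives $\|D\|_{\rm op}\le\sqrt\kappa$. Also $\langle V,D\rangle=\|V\|_{1,2}\ge\|V\|_*$.

(b) Stacking $\lceil m/k\rceil$ polar factors gives $\|D\|_{\rm op}^2\le\lceil m/k\rceil$. The inner product $\langle V,D\rangle$ is the sum of the nuclear norms of the groups, which is at least $\|V\|_*$. $\blacksquare$

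**Proof of Theorem 3.2.** Define

$$\Lambda=\sum_{i<j}|G_{ij}|\,v_{ij}v_{ij}^\top,\qquad v_{ij}=e_i+\operatorname{sign}(G_{ij})\,e_j.$$

Then $G-\Lambda$ is diagonal, and $\Lambda\preceq2\kappa N$ by dominance. For $d\ge4$, (F1) gives a combination $\tilde\Lambda$ of at most $dm$ terms with $0\preceq\tilde\Lambda-\Lambda\preceq16d^{-1/2}\Lambda$. Set

$$H=G-\Lambda+\tilde\Lambda+\kappa d^{-1/2}N,\qquad\lambda=33\kappa d^{-1/2}.$$

This matrix is positive definite, has the required sparsity, and satisfies $G\preceq H\preceq G+\lambda N$. In particular, $D=H^{-1/2}V$ has $\|D\|_{\rm op}\le1$.

Let $a=\langle V,D\rangle=\operatorname{tr}(GH^{-1/2})$. By (4), $H\preceq(\kappa+\lambda)N$. Since $x\mapsto x^{-1/2}$ is operator decreasing,

$$a\ge\|V\|_{1,2}\big/\sqrt{\kappa+\lambda}.$$

The triangle inequality for the nuclear norm then gives

$$\operatorname{tr}H^{1/2}\le\big\|\,[\,V,\ (\lambda N)^{1/2}\,]\,\big\|_*\le\|V\|_*+\sqrt\lambda\,\|V\|_{1,2}\le\|V\|_*+a\sqrt{\lambda(\kappa+\lambda)}.$$

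By Cauchy–Schwarz,

$$\|V\|_*^2\le\|H^{-1/4}V\|_F^2\,\|H^{1/4}\|_F^2=a\operatorname{tr}H^{1/2}.$$

So $y=\|V\|_*/a$ satisfies $y^2\le y+\sqrt{\lambda(\kappa+\lambda)}\le y+25\kappa d^{-1/4}$. Therefore $\alpha(V,D)\le y\le1+5\sqrt\kappa\,d^{-1/8}$. $\blacksquare$

**Proof of Theorem 4.1.** *Upper bound.* Left multiplications by block-diagonal matrices with fixed blocks of size at most $k$ form a family with $k$ parameters per row. By Proposition 3.1,

$$\alpha^\star\le\min\big\{\sqrt\kappa,\ \sqrt{1+m/k}\big\}.$$

This suffices for $k<8$.

For $k\ge8$, take $d=\lfloor k/2\rfloor$ in Theorem 3.2. By interpolation on the spectrum, $H^{-1/2}$ is a polynomial in $H$ of degree less than $m$. Regard its coefficients and the nonzero entries of $H$ as parameters. There are at most $(d+2)m\le km$ of them, the parametrization has degree at most $m$, and at most $m^{2dm}\le m^{km}$ support patterns are needed. Hence also $\alpha^\star\le1+C\sqrt\kappa\,k^{-1/8}$. The smaller of the two bounds is at most $C\Phi$.

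*Lower bound.* Fix a family $\mathcal P$. Apply Lemma A.4 to $D/2$ for every map $D$ listed in Lemma A.5. With probability at least $0.9-m^{-6g}-e^{-s}>0$, the conclusions of Lemmas A.1 and A.5 hold and none of the events in Lemma A.4 occurs. Fix such an outcome, so that $V\in\mathcal V_r$.

Let $P\in\mathcal P'$ have $\|PV\|_{\rm op}\le1$, and let $D$ be its listed approximation. Then $\|D(X)\|_{\rm op}\le2$, and

$$\langle V,PV\rangle\le\|B\|_*+\langle X,D(X)\rangle+\tfrac2m\|X\|_F\le CJ^2R.$$

The family $\mathcal P'$ is closed under real scalings. So every $P\in\mathcal P$ satisfies

$$\alpha(V,PV)\ge\frac{m/100}{CJ^2R}=\frac{c\,2^{J/2}}{J^2}.$$

The maximality of $J\ge1$ in (1), together with $b\le Ck\log m$, gives $2^J\ge c\,\Phi^2/\log m$. Since $J\le\log_2m$, the claim follows. $\blacksquare$

**Proof of Theorem 5.4.** While $\|\nabla f(W_t)\|_*>\epsilon$, smoothness gives

$$f(W_t)-f(W_{t+1})\ge\frac{\eta_t\epsilon}\alpha-\frac{L\eta_t^2}2=\frac{\epsilon^2}{2\alpha^2L}.$$

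The total decrease is at most $\Delta$. $\blacksquare$

**Proof of Theorem 5.5.** Translate so that $W_1=0$, and scale $V$ so that $\|V\|_*=2\epsilon$. Choose $D$ with $\|D\|_{\rm op}=1$, $\mathcal D(V)\in\mathbb RD$ and $a=\langle V,D\rangle\in[0,2\epsilon/\alpha]$. If $\mathcal D(V)=0$, any unit $D$ orthogonal to $V$ will do.

Run Algorithm 1 and report the gradient $V$ at every step. Then $V_t=(1-\beta^t)V\in\mathcal V_r$, so $W_t=x_tD$ for some reals $x_1,\dots,x_T$. It remains to find a function with these gradients.

Choose $Q$ with $\|Q\|_*=\langle Q,D\rangle=1$, and put $Z=V-aQ$. Then $\langle Z,D\rangle=0$ and $\|Z\|_*\le4\epsilon$. Define $\phi$ and $\psi$ by $\phi(0)=0$ and

$$\phi'(x)=\max\Big\{0,\ a-\frac L2\min_{t\le T}|x-x_t|\Big\},\qquad\psi(z)=\frac{32\epsilon^2}L\sin\frac{Lz}{32\epsilon^2}.$$

Set $f(W)=\phi(\langle Q,W\rangle)+\psi(\langle Z,W\rangle)$.

Each summand satisfies Assumption 5.1 with constant $L/2$. At every iterate, $\nabla f(W_t)=aQ+Z=V$, which has nuclear norm $2\epsilon$. Finally, the region under $\phi'$ is covered by $T$ triangles, each of area $2a^2/L$. Hence

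$$f(0)-\inf f\le\frac{8T\epsilon^2}{\alpha^2L}+\frac{32\epsilon^2}L\le\Delta.\qquad\blacksquare$$
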